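# THE COVARIANCE OF THE CONJUGATE GRADIENT SAMPLER AFTER LOSS OF CONJUGACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Fox showed that $k$ steps of their conjugate gradient (CG) sampler for $N(0,A^{-1})$ give the covariance $V_kT_k^{-1}V_k^T$, provided that all search directions remain conjugate. This paper describes the covariance without that hypothesis. We assume only that the local CG relations hold to an accuracy $\delta\le10^{-4}k^{-6}$, as they do in floating point arithmetic of sufficient precision. For every symmetric positive definite $A$, the whitened covariance is then within $50k^3\sqrt\delta$ of a sum of two parts. One is the orthogonal projector onto a Krylov space of a nearby matrix of the same order as $A$. The other is a sum of rank one projectors onto approximate eigenvectors, possibly repeated. No spectral gap is needed, and the exponent $1/2$ is optimal under the local relations. Along the eigenvector of a simple, sufficiently isolated eigenvalue, and up to small errors, a Gibbs sweep through the directions in reverse order clips the variance at its correct value. A forward sweep retains at least three quarters of the clipped value. The reverse sweep needs no reorthogonalization and can be run with $O(\log k)$ stored vectors.

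**Key words.** conjugate gradient, Gaussian sampling, covariance, finite precision, Lanczos, ghost eigenvalue, Gibbs sampler

**AMS subject classifications.** 65F10, 65F15, 65G50, 60G15

## 1. Introduction

Large Gaussian models are often specified by a symmetric positive definite matrix $A$ that can be applied to vectors but is too large to factor. Schneider and Willsky [20] sampled such models along conjugate directions, and Parker and Fox [19] did so inside the method of conjugate gradients (CG). When only a sample is wanted, polynomial methods [4, 8] may need far fewer steps. The attraction of CG is that it also supplies a low rank approximation of the covariance. The same approximation is used in probabilistic linear solvers and Gaussian process regression [5, 21].

The main result of Parker and Fox [19, Theorem 3.1] identifies the covariance after $k$ steps as $V_kT_k^{-1}V_k^T$, where $V_k$ holds the Lanczos vectors and $T_k$ is the Lanczos matrix. It applies while the directions remain conjugate. In floating point arithmetic, conjugacy is typically lost as soon as one Ritz pair converges, and the evidence in [19] beyond that point is numerical. The usual remedy is to store and reorthogonalize the directions [5, 20].

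Much is known about the underlying Lanczos process. Paige [14, 15] tied loss of orthogonality to convergence. He also showed that the squared lengths of the Ritz vectors in a separated cluster add up to about the size of the cluster. Greenbaum [9] distinguished converged from unconverged Ritz and cluster vectors. She proved that the computed tridiagonal matrix is exact for a larger matrix, with an error bound involving the fourth root of the precision. Paige [16, 17, 18] found an augmented model with an error linear in the precision, and used it to study eventual convergence to all eigenpairs. Chen [3] recently obtained a linear bound, up to a polynomial in $k$, for a model made of $k+1$ copies of $A$. The geometry of repeated Ritz vectors is studied further in [1, 11].

These backward error models live in a larger space, whereas the sample lives in $\mathbb R^n$. Our main result, Theorem 3.1, stays in $\mathbb R^n$. When the local rounding errors are small enough in terms of $k$ and the condition number, it gives

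$$
\operatorname{Var}(y^k)\approx\tilde V\tilde T^{-1}\tilde V^T+\sum_{t=1}^g\frac{q_tq_t^T}{\theta_t}.
$$

The first term is the covariance of [19] for $k-g$ exact steps on a nearby $n\times n$ matrix, from a possibly different starting vector. The $(\theta_t,q_t)$ are approximate eigenpairs of $A$ with $\|q_t\|=1$. Thus loss of conjugacy adds variance in whole units. To our knowledge, no such description has been given without assumptions on the separation or convergence of Ritz values.

The proof starts from Paige's commutator identity and uses cluster vectors like Greenbaum's. The new step groups the Ritz values by both their distances and their weights. This makes the error proportional to the square root of the local error, which we show is optimal under the local relations.

We also determine how to remove the excess variance. At a simple, sufficiently isolated eigenvalue, suppose that the CG sampler produces $\nu$ times the correct variance. Theorem 3.3 shows that, up to small errors, a reverse Gibbs sweep produces the factor $\min\{\nu,1\}$, and a forward sweep produces at least $\min\{\nu,3/4\}$.

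Section 2 presents the samplers and the rounding error model. Section 3 states the results, and section 4 gives two examples that show their sharpness. The longer proofs are in the appendix.

## 2. Mathematical preliminaries

Throughout, $A$ is $n\times n$, symmetric, and positive definite. It is scaled so that its eigenvalues are $\lambda_1\le\dots\le\lambda_n=1$, and $\kappa=1/\lambda_1$. Unmarked norms are 2-norms, and $\|x\|_A=\|A^{1/2}x\|$. We write $\mathcal K^j(A,b)=\operatorname{span}(b,Ab,\dots,A^{j-1}b)$. Constants in $O(\cdot)$ are absolute.

### 2.1. Sampling along the CG directions

Let $\xi_0,\xi_1,\dots$ be independent $N(0,1)$ variables.

**ALGORITHM 1** (CG sampler [19]). *Given $b\ne0$, set $r^0=p^0=b$ and $y^0=0$. For $j=0,\dots,k-1$:*

1. $d_j=p^{jT}Ap^j$ and $\gamma_j=r^{jT}r^j/d_j$.
2. $y^{j+1}=y^j+(\xi_j/\sqrt{d_j})\,p^j$.
3. $r^{j+1}=r^j-\gamma_jAp^j$.
4. $\beta_{j+1}=r^{(j+1)T}r^{j+1}/r^{jT}r^j$ and $p^{j+1}=r^{j+1}+\beta_{j+1}p^j$.

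We assume that $k$ steps are completed, so that $r^j$ and $p^j$ are nonzero for $j<k$. A Gibbs update differs from step 2 in that it first removes the component already present along $p^j$. Updates of this kind along conjugate directions appear in [2, 7].

**ALGORITHM 2** (Gibbs sweeps). *Starting from $y=0$, apply*

$$
y\leftarrow y+\left(\frac{\xi_j}{\sqrt{d_j}}-\frac{(Ap^j)^Ty}{d_j}\right)p^j .
$$

*The order $j=0,\dots,k-1$ gives the forward sample $y_F^k$. The order $j=k-1,\dots,0$ gives the reverse sample $y_R^k$.*

All three samples coincide when the directions are conjugate. The forward sweep runs alongside CG. For the reverse sweep, the directions can be regenerated by checkpointing [10]: advance to the midpoint, reverse the second half recursively, and then reverse the first half. In deterministic arithmetic this reproduces the computed directions exactly, using $O(\log k)$ stored vectors and $O(k\log k)$ products with $A$.

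### 2.2. Distributions of the samples

From now on the $p^j$ are the *computed* directions. They do not depend on $\xi=(\xi_0,\dots,\xi_{k-1})^T$, and all covariances are conditional on them. The samples are understood to be formed exactly from these directions. Lemma 2.2 bounds the additional error of forming them in floating point arithmetic.

Put

$$
u^j=\frac{A^{1/2}p^j}{\|p^j\|_A},\qquad U=[u^0,\dots,u^{k-1}],\qquad U^TU=I+S+S^T,
$$

with $S$ strictly upper triangular. Conjugacy means that $S=0$. Since $A^{1/2}y^k=U\xi$, the *whitened covariance* of the CG sample is

$$
W_k:=A^{1/2}\operatorname{Var}(y^k)A^{1/2}=UU^T. \tag{2.1}
$$

The sample $c^k=Ay^k$, which targets $N(0,A)$, satisfies $A^{-1/2}\operatorname{Var}(c^k)A^{-1/2}=W_k$. Results about $W_k$ therefore cover both samples, and in both cases the desired value is $I$. Because $\operatorname{trace}(W_k)=k$, Algorithm 1 must overshoot when $k>n$. The sweeps never do.

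**LEMMA 2.1.** *Let $M=(I-u^0u^{0T})\cdots(I-u^{k-1}u^{(k-1)T})$.*

1. *$M=I-U(I+S)^{-1}U^T$ and $\|(I+S)^{-1}\|\le2$.*
2. *$A^{1/2}y_R^k=U(I+S)^{-1}\xi$ has covariance $I-MM^T$, which is nondecreasing in $k$.*
3. *$A^{1/2}y_F^k=U(I+S^T)^{-1}\xi$ has covariance $I-M^TM$.*

*Proof.* In whitened coordinates the update is $x\leftarrow x+(\xi_j-u^{jT}x)u^j$. A reverse sweep from $x$ therefore ends at $x+Ua$, where $(I+S)a=\xi-U^Tx$. For a forward sweep, replace $S$ by $S^T$. Taking $\xi=0$ gives the formula for $M$, and taking $x=0$ gives the samples.

The covariances follow on multiplying out and using $U^TU=I+S+S^T$. Appending a projector to $M$ can only decrease $MM^T$. Finally, the norm bound follows from

$$
a^T(I+S)a=\tfrac12\left(\|a\|^2+\|Ua\|^2\right).\qquad\square \tag{2.2}
$$

In particular, $U(I+S)^{-1}$ and $U(I+S^T)^{-1}$ have norm at most 1. Part 1 also gives

$$
MU=-U(I+S)^{-1}S^T,\qquad M^TU=-U(I+S^T)^{-1}S. \tag{2.3}
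$$

### 2.3. CG in finite precision

We say that the directions are *locally conjugate to accuracy* $\delta>0$ if there are a unit vector $u^k$ and real scalars $\alpha_j,\eta_j$, with $\eta_0=0$, such that for $0\le j<k$

$$
Au^j=\eta_ju^{j-1}+\alpha_ju^j+\eta_{j+1}u^{j+1}+f^j,\qquad
\|f^j\|\le\delta,\qquad|\eta_{j+1}u^{jT}u^{j+1}|\le\delta. \tag{2.4}
$$

These are Paige's local relations [14], imposed on the whitened directions. They allow entries of $S$ of order 1, and they allow $k>n$. In matrix form,

$$
AU=UH+\eta_ku^ke^T+F,\qquad\|U\|_F=\sqrt k,\qquad\|F\|_F\le\sqrt k\,\delta, \tag{2.5}
$$

where $H$ is symmetric tridiagonal and $e$ is the last column of $I_k$.

Our model of arithmetic excludes underflow and overflow. Scalar operations have relative error at most $\mu$. The computed values of $Ax$, $x^Ty$, and $x+\gamma y$ have errors at most $\mu\|x\|$, $\mu\|x\|\|y\|$, and $\mu(\|x\|+\|\gamma y\|)$, respectively.

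**LEMMA 2.2.** *If $k\kappa\mu$ is below an absolute constant, then Algorithm 1 satisfies (2.4) with $\delta=O(k\kappa\mu)$. Forming any of the three samples in floating point arithmetic changes it by $O(k^{3/2}\kappa\mu\|\xi\|)$ in the $A$-norm.*

*Proof.* See Appendix A.1. $\square$

### 2.4. Loss of conjugacy

Although $S$ need not be small, it is strongly constrained. Parts 1 and 3 of the next lemma are due to Paige [14, 15], and part 2 is a version of his cluster estimate for Lipschitz functions. We derive all three from (2.4).

**LEMMA 2.3.** *Assume (2.4), and let $v=U^Tu^k$.*

1. *$HS-SH=\eta_kve^T+E$ with $\|E\|_F\le2k\delta$.*
2. *$|\operatorname{trace}(f(H)S)|\le k^{5/2}\delta\operatorname{Lip}(f)$ for every Lipschitz function $f:\mathbb R\to\mathbb R$.*
3. *The eigenvalues of $H$ lie in $\mathcal I=[\lambda_1-5k^{5/2}\delta,\ 1+5k^{5/2}\delta]$.*

*Proof.* See Appendix A.2. $\square$

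## 3. The CG covariances without conjugacy

### 3.1. The covariance is a Krylov part plus whole eigenvectors

The main theorem makes no assumption on the spectrum of $A$, on the starting vector, or on which Ritz pairs have converged.

**THEOREM 3.1.** *Assume (2.4), and suppose that $\varepsilon:=50k^3\sqrt\delta\le1/2$. Then there exist*

1. *an integer $0\le g<k$ and unit vectors $q_1,\dots,q_g$ with $\|Aq_t-\theta_tq_t\|\le\varepsilon$, where $\theta_t=q_t^TAq_t$, and*
2. *a symmetric $n\times n$ matrix $\tilde A$ with $\|\tilde A-A\|\le\varepsilon$, and a Krylov space $\mathcal K^{k-g}(\tilde A,\tilde u)$ of dimension $k-g$, with orthogonal projector $P$,*

*such that*

$$
\Big\|W_k-P-\sum_{t=1}^gq_tq_t^T\Big\|\le\varepsilon. \tag{3.1}
$$

*Proof.* See Appendix A.3. $\square$

Undoing the whitening gives the form stated in the introduction.

**COROLLARY 3.2.** *If in addition $\kappa\varepsilon\le1/2$, then $\tilde A$ is positive definite. Let $\tilde V$ and $\tilde T$ come from $k-g$ exact Lanczos steps on $\tilde A$, started at $\tilde b=\tilde A^{-1/2}\tilde u$. Then*

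$$
\operatorname{Var}(y^k)=\tilde V\tilde T^{-1}\tilde V^T+\sum_{t=1}^g\frac{q_tq_t^T}{\theta_t}+\mathcal E,
\qquad\|A^{1/2}\mathcal EA^{1/2}\|\le4k\kappa\varepsilon .
$$

*Proof.* The smallest eigenvalue $\tilde\lambda_1$ of $\tilde A$ is at least $\lambda_1/2$. The columns of $\tilde A^{1/2}\tilde V$ span the range of $P$, so $\tilde V\tilde T^{-1}\tilde V^T=\tilde A^{-1/2}P\tilde A^{-1/2}$. The standard bound
$\|A^{1/2}-\tilde A^{1/2}\|\le\varepsilon/(\lambda_1^{1/2}+\tilde\lambda_1^{1/2})$
gives $\|A^{1/2}\tilde A^{-1/2}-I\|\le\kappa\varepsilon$. Also,

$$
\|\theta_t^{-1/2}A^{1/2}q_t-q_t\|\le\|(A-\theta_tI)q_t\|/\theta_t\le\kappa\varepsilon .
$$

After whitening, each of the $g+1\le k$ terms thus differs from its counterpart in (3.1) by at most $3\kappa\varepsilon$. $\square$

**REMARK 1.** In exact arithmetic one may take $g=0$, $\tilde A=A$, and $\tilde b=b$, with no error. This is the formula of [19]. In general $g\ge k-n$, and $\tilde b$ need not be close to $b$. The $q_t$ need not be distinct or orthogonal to the range of $P$. They play the role of ghost eigenvectors: each occurrence contributes the full variance $1/\theta_t$ again.

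### 3.2. The variance along an isolated eigenvector

Let $\lambda$ be a simple eigenvalue of $A$ with unit eigenvector $w$, at distance at least $\Delta\in(0,1]$ from the other eigenvalues. The correct variance along $w$ is $1/\lambda$. Define the ratios

$$
\nu=\lambda\operatorname{Var}(w^Ty^k),\qquad
\nu_F=\lambda\operatorname{Var}(w^Ty_F^k),\qquad
\nu_R=\lambda\operatorname{Var}(w^Ty_R^k),
$$

and let $\{\nu\}$ denote the fractional part of $\nu$.

**THEOREM 3.3.** *There are absolute constants $C$ and $d$ for which the following holds. Assume (2.4), let $\lambda$ be as above, and suppose that $\vartheta:=Ck^d\sqrt\delta/\Delta\le1$. Then*

1. *$\big|\,\|W_kw-\nu w\|^2-\{\nu\}(1-\{\nu\})\big|\le\vartheta$;*
2. *$|\nu_R-\min\{\nu,1\}|\le\vartheta$;*
3. *$\min\{\nu,3/4\}-\vartheta\le\nu_F\le1$, and if $\nu\ge1$, then $1-\nu_F\le\{\nu\}(1-\{\nu\})+\vartheta$.*

*Proof.* See Appendix A.4. $\square$

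**REMARK 2.** The vector $W_kw-\nu w$ holds the covariances between the $w$-component of the whitened sample and all other components. By part 1, they are small exactly when $\nu$ is close to an integer. Part 2 says that the reverse sweep removes the excess variance along $w$ and nothing more. Part 3 allows the forward sweep to lose variance that it had already acquired, but only while $\nu$ is passing from one integer to the next.

### 3.3. Convergence of the reverse sweep

In exact arithmetic, $\operatorname{Var}(y^k)Ax=x$ for every $x\in\mathcal K^k(A,b)$. The reverse sweep keeps this property up to an error linear in $\delta$. The argument adapts the polynomial technique of Druskin and Knizhnerman [6]; see also [13].

**PROPOSITION 3.4.** *Assume (2.4). If $\varphi$ is a polynomial of degree less than $k$ and $x=\varphi(A)b$, then*

$$
\|x-\operatorname{Var}(y_R^k)Ax\|_A\le\|M^TA^{1/2}x\|\le3k\delta\,\|b\|_A\max_{\mathcal I}|\varphi'| .
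$$

**COROLLARY 3.5.** *Assume (2.4) with $5k^{5/2}\delta\le1$. Suppose that all eigenvalues of $A$ are simple and at least $\Delta\in(0,1]$ apart, and that $|w^Tu^0|\ge\chi>0$ for every unit eigenvector $w$. Then for every $k'\ge k$, whatever the later directions are, the total variation distance between the law of $y_R^{k'}$ and $N(0,A^{-1})$ is at most*

$$
\frac{2n}{\chi^2}\left(6e^{-k\Delta/2}+2k^3\delta\right)^2 .
$$

*Proof of both statements.* See Appendix A.5. $\square$

For a simple spectrum and sufficient precision, loss of conjugacy therefore does not prevent accurate sampling of the full Gaussian from the CG directions. This is a sampling counterpart of Paige's completeness result [18]. The matrix $U(I+S)^{-1}$ is a block of his orthogonal augmentation [16].

## 4. Examples

Both examples have $k=2$. They establish sharpness within the class of sequences satisfying (2.4), and we do not claim that a particular floating point format produces them. For readability the matrices are not scaled to norm 1. Scaling would only reduce their local errors.

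### 4.1. The square root is necessary

Let $\gamma>0$ be small, and put $s=\sin\gamma$, $c=\cos\gamma$, and

$$
A=\begin{pmatrix}2&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad
u^0=\begin{pmatrix}c\\0\\s\end{pmatrix},\qquad
u^1=\begin{pmatrix}s\\c\\0\end{pmatrix}.
$$

Write $e^i$ for the coordinate vectors. Take $\alpha_0=\alpha_1=2$, $\eta_1=s$, and $\eta_2u^2=ce^3-su^0$. Then $f^0=s(e^2-u^1)$ and $f^1=0$, and both inner product terms in (2.4) have modulus $cs^2$. Hence (2.4) holds with $\delta=\gamma^2$.

Suppose that the conclusion of Theorem 3.1 holds with $\varepsilon'$ in place of $\varepsilon$. If $g=0$, then $1+cs=\|W_2\|\le1+\varepsilon'$.

If $g\ge1$, then $W_2-q_1q_1^T\succeq-\varepsilon'I$. Up to sign, $q_1$ is within $O(\varepsilon')$ of one of the eigenvectors $w=e^1$ or $w=(e^2\pm e^3)/\sqrt2$. In the first case the quadratic form of $W_2-ww^T$ at $(e^1-e^3)/\sqrt2$ equals $-cs+s^2/2$. In the second case its value at $e^3$ is $s^2-1/2$.

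In every case $\varepsilon'$ is at least a constant multiple of $\gamma=\sqrt\delta$.

### 4.2. The order of the sweep matters

Let $A=\operatorname{diag}(1,2)$, $u^0=e^1$, $u^1=(e^1+e^2)/\sqrt2$, and $u^2=(e^2-e^1)/\sqrt2$. This models a run in which $b$ is an eigenvector and the next residual consists of rounding error. For any $\delta>0$, (2.4) holds with $\alpha_0=1$, $\eta_1=\delta$, $\alpha_1=3/2$, and $\eta_2=1/2$.

After one step, all three samplers have the correct variance along $w=e^1$. After two steps, $M^Tw=0$ and $Mw=-e^2/2$, so

$$
\nu=\tfrac32,\qquad\nu_F=\tfrac34,\qquad\nu_R=1 .
$$

Thus the constant $3/4$ in Theorem 3.3 cannot be raised.

## 5. Conclusions

Local conjugacy, to an accuracy polynomially small in $k$, is enough to determine the form of the CG covariance. Up to an error of optimal order in $\delta$, it consists of an exact Krylov covariance for a nearby matrix and whole units of variance along approximate eigenvectors. At simple isolated eigenvalues, a reverse Gibbs sweep removes the repeated units without reorthogonalization.

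We have not optimized the powers of $k$ and $\kappa$. As is common in worst case analyses of the Lanczos process [3, 12], the hypotheses may fail in double precision for large problems, although $O(\log(nk\kappa))$ bits suffice for Theorem 3.1 and Corollary 3.2. Theorem 3.1 covers multiple and clustered eigenvalues, but Theorem 3.3 and Corollary 3.5 need gaps. Describing the two sweeps inside a tight cluster remains open.

## Appendix

### A.1. Proof of Lemma 2.2

Let $B=A^{1/2}$ and $\rho_j=\|r^j\|$. The computed value of $r^{jT}r^j$ is $\hat\rho_j=\rho_j^2(1+O(\mu))$. Put $s^j=p^j/\hat\rho_j$ and $\sigma_j=\|s^j\|_A$, with $s^{-1}=0$. Then $\|s^j\|\le\sqrt\kappa\,\sigma_j$ and $\|As^j\|\le\sigma_j$, and the computed $d_j$ has relative error $O(\kappa\mu)$. Steps 4 and 3 of Algorithm 1 therefore give, with errors measured in the 2-norm,

$$
\begin{aligned}
s^j&=s^{j-1}+r^j/\rho_j^2+O\big(\mu(1/\rho_j+\sqrt\kappa\,\sigma_{j-1})\big),\\
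r^{j+1}&=r^j-As^j/\sigma_j^2+O\big(\mu(\rho_j+\kappa/\sigma_j)\big).
\end{aligned}
$$

Define the unit vectors $x_{2j}=r^j/\rho_j$ and $x_{2j+1}=u^j$. Define the scalars $c_0=0$, $c_{2j+1}=\rho_j\sigma_j$, and $c_{2j+2}=-\rho_{j+1}\sigma_j$. Multiplying the first relation by $\rho_jB$ and the second by $\sigma_j$ yields

$$
Bx_l=c_lx_{l-1}+c_{l+1}x_{l+1}+g_l,\qquad\|g_l\|=O\big(\kappa\mu(1+|c_l|)\big), \tag{A.1}
$$

for $0\le l\le2k$. If $r^k$ or $p^k$ vanishes, its unit vector is arbitrary and its coefficient is zero. When $r^k=0$, the relation for $l=2k$ is not needed and we take $\eta_k=0$.

Let $o_l=c_lc_{l+1}x_{l-1}^Tx_{l+1}$, so that $o_0=0$. Evaluating $x_{l-1}^TBx_l=x_l^TBx_{l-1}$ by (A.1), and taking norms in (A.1), gives

$$
|o_l-o_{l-1}|\le|c_l|\big(\|g_l\|+\|g_{l-1}\|\big),\qquad
c_l^2+c_{l+1}^2+2o_l\le(1+\|g_l\|)^2 .
$$

If $|c_i|\le2$ for $i\le l$, then $\|g_i\|=O(\kappa\mu)$ for $i\le l$ and $o_l=O(k\kappa\mu)$. Hence $|c_{l+1}|\le2$, and by induction these bounds hold for all $l$.

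Apply $B$ to (A.1) with $l=2j+1$ and use (A.1) again. This gives the recurrence in (2.4) with

$$
\eta_j=c_{2j}c_{2j+1},\qquad\alpha_j=c_l^2+c_{l+1}^2,\qquad f^j=c_lg_{l-1}+c_{l+1}g_{l+1}+Bg_l .
$$

Since $\eta_{j+1}u^{jT}u^{j+1}=o_{2j+2}$, the first claim follows.

Each update of a sample commits an error $O(\kappa\mu)(\|y\|_A+|\xi_j|)$ in the $A$-norm. The exact updates are nonexpansive in that norm, and the exact partial samples have norm at most $\sqrt k\|\xi\|$. Summing over $k$ updates, with $(1+O(\kappa\mu))^k=O(1)$, proves the second claim. $\square$

### A.2. Proof of Lemma 2.3

The matrix $E=HS-SH-\eta_kve^T$ is upper triangular. Symmetry of $U^TAU$ and (2.5) give $E-E^T=U^TF-F^TU$. The diagonal entries of $E$ are $\eta_ju^{(j-1)T}u^j-\eta_{j+1}u^{jT}u^{j+1}$. Every entry thus has modulus at most $2\delta$, which proves part 1.

If $x$ is a unit eigenvector of $H$, part 1 gives

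$$
\eta_k(x^Tv)(e^Tx)=-x^TEx. \tag{A.2}
$$

Over an orthonormal eigenbasis, the moduli of these numbers sum to at most $\sqrt k\|E\|_F\le2k^{3/2}\delta$. The same statements hold with any $j\le k$ in place of $k$.

For part 2, fix $1\le j<k$ and let $e^i$ be the columns of $I_k$. The first $j$ entries of $Se^{j+1}$ form the vector $v$ of step $j$, and its other entries vanish. Let $(\theta,x)$ run through orthonormal eigenpairs of the leading $j\times j$ block of $H$, with $x$ padded by zeros. Then

$$
(H-\theta I)x=\eta_j(e^{jT}x)e^{j+1}.
$$

Put $f_\theta(t)=(f(t)-f(\theta))/(t-\theta)$, with $f_\theta(\theta)=0$. Since $e^{(j+1)T}x=0$, expanding $Se^{j+1}$ in the vectors $x$ gives

$$
e^{(j+1)T}f(H)Se^{j+1}=\sum_{(\theta,x)}\eta_j\,(x^TSe^{j+1})(e^{jT}x)\;e^{(j+1)T}f_\theta(H)e^{j+1}.
$$

By (A.2) at step $j$, this has modulus at most $2j^{3/2}\delta\operatorname{Lip}(f)$. Now sum over $j$, using $Se^1=0$ and $\sum_{j<k}2j^{3/2}\le k^{5/2}$.

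For part 3, let $\Pi$ be the spectral projector of $H$ for $(1,\infty)$, and let $f(t)=\max\{t-1,0\}$. By (2.5),

$$
0\ge\operatorname{trace}\big(\Pi U^T(A-I)U\big)
=\operatorname{trace}f(H)+2\operatorname{trace}(f(H)S)+\eta_ke^T\Pi v+\operatorname{trace}(\Pi U^TF).
$$

Hence $\operatorname{trace}f(H)\le(2k^{5/2}+2k^{3/2}+k)\delta\le5k^{5/2}\delta$. The lower endpoint is treated in the same way, using $\lambda_1I-A\preceq0$. $\square$

### A.3. Proof of Theorem 3.1

We first construct a suitable orthonormal basis of $\mathbb R^k$.

**LEMMA A.1.** *Assume (2.4). There is an orthogonal $k\times k$ matrix $[X\ Z]$ with the following properties.*

1. *Every column $x$ of $X$ satisfies $e^Tx=0$ and $|x^TSx|\le17k^{3/2}\sqrt\delta$. Moreover, $\|(H-\theta_xI)x\|\le3k^2\sqrt\delta$ for some real $\theta_x$.*
2. *$\|S^TZ\|\le8k^{3/2}\sqrt\delta$, and $\|HZ-Z\Lambda\|\le k^{5/2}\sqrt\delta$ for some diagonal $\Lambda$.*

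*Proof.* Work in an orthonormal eigenbasis of $H$. In this proof $\theta_1,\dots,\theta_k$ are the eigenvalues of $H$, and $a_i$, $v_i$, $S_{il}$, $E_{il}$ are the entries of $e$, $v$, $S$, $E$ in that basis.

Lemma 2.3 gives $(\theta_i-\theta_l)S_{il}=\eta_kv_ia_l+E_{il}$. Eliminating $v_i$ by (A.2), and using $e^TS=0$, we obtain

$$
(\theta_i-\theta_l)\,a_iS_{il}=a_iE_{il}-a_lE_{ii},\qquad\sum_ia_iS_{il}=0. \tag{A.3}
$$

*Step 1: groups and leaders.* Put $\tau=k\sqrt\delta$ and $h=k\tau$. Split the ordered eigenvalues into *groups* by cutting at every gap of length at least $\tau$. A group with $m$ members has diameter at most $(m-1)\tau<h$. For each group $G$, fix a member $\theta_G$, let $\Pi_G$ be its spectral projector, and define

$$
\omega_G=\|\Pi_Ge\|,\qquad D(G,G')=1+|\theta_G-\theta_{G'}|/h .
$$

Assign to $G$ a *leader* $L$, namely a group that maximizes $\omega_L/D(G,L)$. Then $\omega_L>0$, and

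$$
\omega_GD(G,L)\le\omega_L,\qquad\omega_{G'}\le\omega_LD(G,G')\quad\text{for every group }G'. \tag{A.4}
$$

Every leader is its own leader. Indeed, suppose that $L$ leads $G$ and that $L'\ne L$ leads $L$. Then $G\ne L$, so $D(G,L')<D(G,L)D(L,L')$. Together with $\omega_{L'}\ge\omega_LD(L,L')$, this gives $\omega_{L'}/D(G,L')>\omega_L/D(G,L)$, a contradiction.

The groups are therefore partitioned into *families* with a common leader, and each family contains its leader.

*Step 2: vectors nearly annihilated by $S^T$.* Let $J$ be a union of groups from one family that includes the leader $L$. Let $\Pi_J$ be its spectral projector and $z_J=\Pi_Je/\|\Pi_Je\|$. We claim that

$$
\|S^Tz_J\|\le8k\sqrt\delta. \tag{A.5}
$$

Take $i\in J$ and $l\notin J$, belonging to groups $G$ and $G'$, and put $t=|\theta_i-\theta_l|/\tau\ge1$. The diameters of $G$ and $G'$ sum to at most $(k-2)\tau$, so

$$
D(G,G')\le1+(t+k-2)/k\le2t .
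$$

By (A.4), both $|a_i|$ and $|a_l|$ are at most $2t\omega_L$. This conclusion is symmetric in $i$ and $l$. Whenever exactly one of $i,l$ lies in $J$, (A.3) therefore gives

$$
|a_iS_{il}|\le\frac{2\omega_L}{\tau}\big(|E_{il}|+|E_{ii}|\big).
$$

The $l$th entry of $S^T\Pi_Je$ is $\sum_{i\in J}a_iS_{il}$. If $l\in J$, use (A.3) to rewrite it as $-\sum_{i\notin J}a_iS_{il}$. In both cases the last bound applies to every term, so the entry has modulus at most $4\omega_L\sqrt k\|E\|_F/\tau$. Since $\|\Pi_Je\|\ge\omega_L$, we get $\|S^Tz_J\|\le4k\|E\|_F/\tau\le8k\sqrt\delta$.

*Step 3: an orthogonal decomposition.* List a family as $G_0=L,G_1,\dots,G_p$ in order of increasing $|\theta_{G_i}-\theta_L|$. Put $J_i=G_0\cup\dots\cup G_i$, $z_i=z_{J_i}$, and $z_{-1}=0$. Define

$$
N_i=\Pi_{G_i}+z_{i-1}z_{i-1}^T-z_iz_i^T .
$$

The first two terms form an orthogonal projector whose range contains $z_i$. Hence $N_i$ is an orthogonal projector. The sum telescopes:

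$$
N_0+\dots+N_p+z_pz_p^T=\Pi_{J_p}.
$$

Taken over all families, these projectors sum to $I$, so their ranges are mutually orthogonal.

Let the columns of $Z$ be the vectors $z_p$, one for each family. Let the columns of $X$ be orthonormal bases of the ranges of the $N_i$, chosen so that $x^TSx$ is constant within each basis. This is possible because every real symmetric matrix is orthogonally similar to one with constant diagonal.

*Step 4: the estimates.* We have $\Pi_G=f(H)$ for a function with Lipschitz constant $1/\tau$. Lemma 2.3 and (A.5) give

$$
|\operatorname{trace}(N_iS)|\le k^{5/2}\delta/\tau+16k\sqrt\delta\le17k^{3/2}\sqrt\delta .
$$

This bounds $|x^TSx|$ for the chosen basis vectors.

A unit vector $x$ in the range of $N_i$ lies in the range of $\Pi_{J_i}$ and is orthogonal to $z_i$. Hence $e^Tx=0$. If $i=0$, then $\|(H-\theta_LI)x\|\le h$.

If $i\ge1$, write $x=x'+\beta z_{i-1}$ with $x'=\Pi_{G_i}x$. From $e^Tx=0$ and (A.4),

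$$
|\beta|\le\omega_{G_i}/\omega_L\le1/D(G_i,L).
$$

By the ordering of the family, every eigenvalue in $J_{i-1}$ is within $h+2|\theta_{G_i}-\theta_L|\le2hD(G_i,L)$ of $\theta_{G_i}$. Therefore $\|(H-\theta_{G_i}I)x\|\le3h$, which completes part 1.

The bound on $S^TZ$ follows from (A.5). Finally, (A.4) gives

$$
\|(H-\theta_LI)z_p\|^2\le\sum_{i=0}^p\frac{\omega_{G_i}^2h^2D(G_i,L)^2}{\omega_L^2}\le(p+1)h^2 .
$$

Summing over families gives $\|HZ-Z\Lambda\|_F\le\sqrt k\,h$ with $\Lambda=\operatorname{diag}(\theta_L)$. $\square$

We now prove the theorem. Let $x_1,\dots,x_g$ be the columns of $X$. Since $e^TX=0$, we have $Z^Te\ne0$ and $g<k$. Lemma A.1 and (2.5) give

$$
\big|\|Ux_t\|^2-1\big|\le34k^{3/2}\sqrt\delta,\qquad\|(A-\theta_{x_t}I)Ux_t\|\le4k^{5/2}\sqrt\delta. \tag{A.6}
$$

Because $\varepsilon\le1/2$, we have $\|Ux_t\|\ge4/5$. Thus $q_t=Ux_t/\|Ux_t\|$ satisfies $\|(A-\theta_{x_t}I)q_t\|\le\varepsilon$. Passing to the Rayleigh quotient can only reduce this residual.

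Let $K=(Z^TU^TUZ)^{1/2}$. Then $\|K^2-I\|\le16k^{3/2}\sqrt\delta$, so $\|K^{-1}\|\le2$. Put $Q=UZK^{-1}$, which has orthonormal columns, and let $P=QQ^T$. Since

$$
W_k=QK^2Q^T+\sum_t\|Ux_t\|^2q_tq_t^T,
$$

the left side of (3.1) is at most $(16k^{3/2}+34k^{5/2})\sqrt\delta\le\varepsilon$.

It remains to construct $\tilde A$. By (2.5) and Lemma A.1,

$$
AUZ=UZ\Lambda+\eta_ku^ke^TZ+R,\qquad\|R\|\le2k^3\sqrt\delta .
$$

With $a=K^{-1}Z^Te\ne0$ and $R'=(I-P)RK^{-1}$, it follows that

$$
(I-P)AQ=\eta_k(I-P)u^ka^T+R'.
$$

Choose a symmetric $\Xi$ such that $\tilde H=Q^TAQ+\Xi$ has simple eigenvalues and no eigenvector orthogonal to $a$. Such a $\Xi$ can be taken arbitrarily small. Set

$$
\tilde A=A-R'Q^T-QR'^T+Q\Xi Q^T .
$$

Then $\|\tilde A-A\|\le8k^3\sqrt\delta+\|\Xi\|\le\varepsilon$, and

$$
\tilde AQ=Q\tilde H+\eta_k(I-P)u^ka^T. \tag{A.7}
$$

The exact Lanczos process for $\tilde H$, started at $a$, runs for $k-g$ steps. Take its vectors in reverse order. In this basis $\tilde H$ is unreduced tridiagonal and $a$ is a multiple of the last coordinate vector. Hence (A.7) becomes an exact Lanczos relation for $\tilde A$, and the range of $P$ is the Krylov space generated by its first basis vector. $\square$

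### A.4. Proof of Theorem 3.3

Write $\approx$ and $\lesssim$ for relations that hold up to an additive error $O(k^{d'}\sqrt\delta/\Delta)$, with $d'$ absolute. We use a fixed number of such relations and multiply them only by quantities bounded by fixed powers of $k$. Taking $C$ and $d$ large makes every error less than $\vartheta$ and ensures that $\varepsilon\le\Delta/4$.

Use the notation of Appendix A.3. Each $\theta_x$ is within $\varepsilon$ of an eigenvalue of $A$. Split $X=[X_1\ X_2]$, where $X_1$ holds the $m$ columns with $|\theta_x-\lambda|\le\varepsilon$. The other columns have $|\theta_x-\lambda|\ge3\Delta/4$. By (A.6), after changing signs of columns,

$$
UX_1\approx w\mathbf 1^T,\qquad w^TUX_2\approx0, \tag{A.8}
$$

where $\mathbf 1$ is the vector of $m$ ones.

For columns $x,x'$ of $X$, Lemma 2.3 and $e^Tx'=0$ give $x^T(HS-SH)x'=x^TEx'$. Thus

$$
|\theta_x-\theta_{x'}|\,|x^TSx'|\le\|E\|+6k^2\sqrt\delta\,\|S\| .
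$$

Since $\|S\|\le k$, this and Lemma A.1 give

$$
X_1^TSX_2\approx0,\qquad X_2^TSX_1\approx0,\qquad Z^TS\approx0. \tag{A.9}
$$

*Part 1.* Let $\ell=w^TPw\in[0,1]$. By (A.8), $W_kw\approx mw+Pw$. Therefore

$$
\nu\approx m+\ell,\qquad\|W_kw-\nu w\|^2\approx\|Pw-\ell w\|^2=\ell(1-\ell). \tag{A.10}
$$

The function $t\mapsto\{t\}(1-\{t\})$ is 1-Lipschitz and equals $\ell(1-\ell)$ at $m+\ell$. This proves part 1.

*Part 2.* By Lemma 2.1, $\nu_R=\|(I+S^T)^{-1}U^Tw\|^2\le1$.

If $m=0$, then $U^Tw\approx ZZ^TU^Tw$, so $S^TU^Tw\approx0$. Hence $\nu_R\approx\|U^Tw\|^2=\nu\approx\ell\le1$.

If $m=1$, let $x$ be the single column of $X_1$. Then $x^TSx\approx0$, and (A.9) gives $Sx\approx0$. Thus $U(I+S)^{-1}x\approx w$, and

$$
\nu_R\ge\big(w^TU(I+S)^{-1}x\big)^2\approx1 .
$$

Since $\nu\gtrsim1$, the claim again holds.

Finally, let $m\ge2$. Everything above applies at each step $j\le k$, with quantities $\nu^{(j)}$, $m^{(j)}$, and $\ell^{(j)}$. Let $\gamma<1$, with $\gamma\approx0$, bound all the errors $|\nu^{(j)}-m^{(j)}-\ell^{(j)}|$. Take the first $j$ with $\nu^{(j)}\ge1-\gamma$.

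One step increases $\nu^{(j)}$ by at most 1, so $\nu^{(j)}<2-\gamma$ and hence $m^{(j)}\le1$. The preceding cases show that $\nu_R\approx1$ at step $j$. By the monotonicity in Lemma 2.1, this remains true at step $k$, where $\min\{\nu,1\}=1$.

*Part 3.* By (2.3) and (A.9), $MUZ\approx0$, so $MP\approx0$. Put $x=(I-P)w$. Then

$$
1-\nu_F=\|Mw\|^2\approx\|Mx\|^2,\qquad\|x\|^2=w^Tx=1-\ell .
$$

Let $a=(I+S)^{-1}U^Tx$. Lemma 2.1 gives $Mx=x-Ua$ and $\|Mx\|^2=1-\ell-\|a\|^2$. Because $Z^TU^Tx=0$, we have $Z^Ta=-Z^TSa\approx0$.

Put $a_1=X_1X_1^Ta$ and $\beta=w^TUa$. By (A.8), $Ua_1\approx\beta w$. Multiply $(I+S)a=U^Tx$ by $a_1^T$, and use (A.9) and (2.2), to obtain

$$
\tfrac12\big(\|a_1\|^2+\beta^2\big)\approx\beta(1-\ell).
$$

Consequently $(w^TMx)^2=(1-\ell-\beta)^2\approx(1-\ell)^2-\|a_1\|^2$. Since $\|a\|\ge\|a_1\|$ and $\|M^Tw\|^2=1-\nu_R$,

$$
1-\nu_F\lesssim\ell(1-\ell)+(w^TMx)^2\le\ell(1-\ell)+(1-\nu_R)(1-\ell). \tag{A.11}
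$$

If $m=0$, then $\nu_R\approx\ell\approx\nu$, and (A.11) gives $\nu_F\gtrsim\nu$. If $m\ge1$ or $\nu\ge1$, then $\nu_R\approx1$, and (A.11) gives

$$
1-\nu_F\lesssim\ell(1-\ell)\approx\{\nu\}(1-\{\nu\})\le\tfrac14 .
$$

The bound $\nu_F\le1$ follows from Lemma 2.1. $\square$

### A.5. Proofs of Proposition 3.4 and Corollary 3.5

Let $e^1$ be the first column of $I_k$. Since $H$ is tridiagonal, $e^TH^ie^1=0$ for $i\le k-2$. For $m<k$, (2.5) therefore gives

$$
A^mu^0-UH^me^1=\sum_{i<m}A^{m-1-i}FH^ie^1 .
$$

Combine these identities using the coefficients of $\varphi$. In eigenbases of $A$ and $H$, the resulting map multiplies each entry of $F$ by a divided difference of $\varphi$. With $L=\max_{\mathcal I}|\varphi'|$, it follows that

$$
\|\varphi(A)u^0-U\varphi(H)e^1\|\le L\|F\|_F .
$$

The same argument, applied to Lemma 2.3 with $Se^1=0$, gives $\|S\varphi(H)e^1\|\le L\|E\|_F$. By (2.3),

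$$
\|M^T\varphi(A)u^0\|\le L\big(\|F\|_F+\|E\|_F\big)\le3k\delta L. \tag{A.12}
$$

The proposition follows because $A^{1/2}x=\|b\|_A\,\varphi(A)u^0$ and
$A^{1/2}(x-\operatorname{Var}(y_R^k)Ax)=MM^TA^{1/2}x$.

For the corollary, fix an eigenpair $(\lambda,w)$. Let $m=\lfloor(k-1)/2\rfloor$, let $C_m$ be the Chebyshev polynomial of degree $m$, and put

$$
\varphi(t)=\frac{C_m(\psi(t))}{C_m(\psi(\lambda))},\qquad
\psi(t)=1+2\,\frac{\Delta^2-(t-\lambda)^2}{4-\Delta^2}.
$$

On $[\lambda-2,\lambda+2]\supseteq\mathcal I$ we have $|\varphi|\le1$, so Markov's inequality gives $L\le k^2/2$. Moreover,

$$
C_m(\psi(\lambda))\ge\tfrac12\Big(\frac{2+\Delta}{2-\Delta}\Big)^m\ge\tfrac12\exp(m\Delta).
$$

Thus $\varphi(\lambda)=1$, while $|\varphi|\le6\exp(-k\Delta/2)$ at the other eigenvalues. By (A.12),

$$
\chi\|M^Tw\|\le6\exp(-k\Delta/2)+2k^3\delta .
$$

Squaring and summing over $w$ shows that $\sigma=\operatorname{trace}(MM^T)$ is at most half the stated bound. By monotonicity, the same is true at step $k'$.

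If $\sigma>1/2$, there is nothing to prove. Otherwise the eigenvalues $\sigma_i$ of $MM^T$ are at most $1/2$, and the Kullback–Leibler divergence of $N(0,I-MM^T)$ from $N(0,I)$ is

$$
\tfrac12\sum_i\big(-\sigma_i-\log(1-\sigma_i)\big)\le\tfrac12\sigma^2 .
$$

Pinsker's inequality completes the proof. $\square$

## References

[1] *Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters*, preprint, arXiv:2612.49607.

[2] O. Féron, F. Orieux, and J.-F. Giovannelli, *Gradient scan Gibbs sampler: An efficient algorithm for high-dimensional Gaussian distributions*, IEEE J. Sel. Top. Signal Process., 10 (2016), pp. 343–352.

[3] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, preprint, arXiv:2608.21268, 2026.

[4] E. Chow and Y. Saad, *Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions*, SIAM J. Sci. Comput., 36 (2014), pp. A588–A608.

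[5] J. Cockayne, C. J. Oates, I. C. F. Ipsen, and M. Girolami, *A Bayesian conjugate gradient method*, Bayesian Anal., 14 (2019), pp. 937–1012.

[6] V. L. Druskin and L. A. Knizhnerman, *Error bounds in the simple Lanczos procedure for computing functions of symmetric matrices and eigenvalues*, Comput. Math. Math. Phys., 31 (1991), pp. 20–30.

[7] C. Fox, *A Conjugate Direction Sampler for Normal Distributions, with a Few Computed Examples*, Technical report 2008-1, Electronics Group, University of Otago, 2008.

[8] C. Fox and A. Parker, *Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials*, Bernoulli, 23 (2017), pp. 3711–3743.

[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[10] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optim. Methods Softw., 1 (1992), pp. 35–54.

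[11] A. V. Knyazev, *Repeated Lanczos eigenvectors as reflections in Plato's cave*, preprint, arXiv:2612.00429, 2026.

[12] G. Meurant and Z. Strakoš, *The Lanczos and conjugate gradient algorithms in finite precision arithmetic*, Acta Numer., 15 (2006), pp. 471–542.

[13] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms, 2018, pp. 1605–1624.

[14] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[15] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[16] C. C. Paige, *A useful form of unitary matrix obtained from any sequence of unit 2-norm n-vectors*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 565–583.

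[17] C. C. Paige, *An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2347–2359.

[18] C. C. Paige, *Accuracy of the Lanczos process for the eigenproblem and solution of equations*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1371–1398.

[19] A. Parker and C. Fox, *Sampling Gaussian distributions in Krylov spaces with conjugate gradients*, SIAM J. Sci. Comput., 34 (2012), pp. B312–B334.

[20] M. K. Schneider and A. S. Willsky, *A Krylov subspace method for covariance approximation and simulation of random processes and fields*, Multidimens. Syst. Signal Process., 14 (2003), pp. 295–318.

[21] J. Wenger, G. Pleiss, M. Pförtner, P. Hennig, and J. P. Cunningham, *Posterior and computational uncertainty in Gaussian processes*, in Advances in Neural Information Processing Systems 35, 2022.
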